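# DP-Spotter: Minimax-Optimal Calibration of Classifier Attacks on Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We present DP-Spotter, a method that turns a classifier into an attack on differential privacy with asymptotically minimal worst-case regret.**

Given a perfect classifier and $N$ samples, the main theorem of DP-Sniper bounds the regret by $O(1/(c\sqrt N))$, where $c$ is the smallest probability the auditor is willing to estimate. We determine the minimax regret, including its leading constant, as a function of $c$, the confidence level, and the optimal power $\xi$. For small $c$, its order is $\min(\xi,e^{-\xi/2})/\sqrt{cN}$. Our upper bound needs no regularity assumptions, and our lower bound covers all adaptive procedures and all randomized attacks.

For a simpler variant, we also remove the assumption of a perfect classifier. Excess cross-entropy $\Delta$ then adds a term of order $\sqrt{\Delta/c}$, which is tight.

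***Index Terms*—differential privacy; auditing; classifiers; minimax regret; importance sampling**

## I. Introduction

An algorithm $M$ is $\epsilon$-differentially private ($\epsilon$-DP) if replacing its input by a neighboring input changes the probability of any event by at most a factor $e^\epsilon$ [2]. An auditor refutes such a claim by exhibiting an *attack*, a possibly randomized event whose probability changes by more.

**DP-Sniper.** Bichsel et al. [1] construct attacks by thresholding a classifier. They score an attack by its *$c$-power*, the log-ratio of its two probabilities after both are rounded up to at least $c$. Their main theorem [1, Thm. 2] assumes a perfect classifier. It states that, with probability $1-\alpha$, a threshold chosen from $N$ samples misses the optimal $c$-power $\xi$ by at most

$$\frac\rho c+2\Big(\frac\rho c\Big)^2,\qquad\text{provided }\rho=\sqrt{\frac{\ln(2/\alpha)}{2N}}\le \frac c2. \tag{1}$$

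They also give a heuristic guideline of order $1/\sqrt{cN}$ and argue that neither result leaves much room for improvement. To our knowledge, later work has not sharpened this guarantee (§VI).

**Key Insights.** DP-Sniper samples from one input and aims at false positive rate exactly $c$. Both choices are suboptimal. First, missing $c$ from above and from below have different costs, and the threshold reveals their ratio. Second, the classifier supplies importance weights, so the false positive rate can be estimated from either input. For large $\xi$, the input that DP-Sniper ignores during calibration is the more informative one.

**Main Contributions.** We provide:

- DP-Spotter, an algorithm that exploits both insights (§III), and a regret bound that is uniform over mechanisms and over $c$ (Thm. 1).
- A lower bound with the same leading constant (Thm. 2).
- An explicit guarantee for every sample size and every classifier (Thm. 3).
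- A proof that no analysis of unmodified DP-Sniper can reach our bound (§V).

## II. Problem Statement

Fix neighboring inputs $a,a'$ and $c\in(0,1)$. Let $P$ and $Q$ be the laws of $M(a)$ and $M(a')$ on a measurable space $\mathbb B$. An attack is a measurable map $S\colon\mathbb B\to[0,1]$. We write $P(S)=\int S\,dP$ and call $y(S)=Q(S)/c$ the *level* of $S$.

**Regret.** The $c$-power of $S$ is

$$\mathcal E^{\ge c}(S)=\ln\max(c,P(S))-\ln\max(c,Q(S)).$$

Let $\xi\in[0,\ln(1/c)]$ be its maximum, and let $\tau=ce^\xi$. If $M$ is $\epsilon$-DP, then $\xi\le\epsilon$. By the Neyman-Pearson lemma, some attack $S^\star$ has $Q(S^\star)=c$ and $P(S^\star)=\tau$ [1, Lems. 2 and 4].

We define the *regret* $R(S)=\xi-\mathcal E^{\ge c}(S)$ and the *loss* $L(S)=1-e^{-R(S)}$. The two agree to first order, since $L\le R\le L/(1-L)$. Every attack of level $y$ satisfies

$$P(S)\le\tau\max(1,y),\qquad L(S)\le 1-\frac{P(S)}{\tau\max(1,y)}. \tag{2}$$

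**Classifiers.** A classifier $\hat p\colon\mathbb B\to[0,1]$ approximates the posterior $p=dP/d(P+Q)$. We measure its error by

$$\Delta=\frac12\int\Big[(\sqrt p-\sqrt{\hat p})^2+(\sqrt{1-p}-\sqrt{1-\hat p})^2\Big]d(P+Q).$$

This squared Hellinger distance is at most the corresponding KL divergence, which is the excess cross-entropy of $\hat p$ under balanced labels. The classifier is *perfect* if $\Delta=0$.

Its odds $\Lambda=\hat p/(1-\hat p)\in[0,\infty]$ define the *threshold attacks*

$$S^{t,q}=[\Lambda>t]+q\,[\Lambda=t],\qquad t\in[0,\infty],\ q\in[0,1].$$

We order them by decreasing $t$ and then by increasing $q$. They grow pointwise along this order and attain every level in $[0,1/c]$.

**Goal.** Given the classifier and $N$ calls to $M$, we want an attack whose regret is small with probability $1-\alpha$. As in Eq. (1), $N$ excludes the samples used for training and for certifying the final attack.

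**The Optimal Constant.** Let $\Phi$ be the standard normal distribution function, and set

$$z=\Phi^{-1}(1-\alpha/2),\qquad F(x)=\sqrt{1/x-1},\qquad \kappa_0=\frac{e^{-\xi}-c}{1-c}=\frac{c(1-\tau)}{\tau(1-c)}.$$

Note that $0\le\kappa_0\le e^{-\xi}$, so $\kappa_0\tau\le c$. We will show that the minimax regret is asymptotically $2zG_c(\xi)/\sqrt N$, where

$$G_c(\xi)=\max_{\kappa_0\le\kappa\le1}\ \kappa(1-\kappa)\,F\big(\max(c,\kappa\tau)\big). \tag{3}$$

This function is continuous in $\xi$. It equals $\kappa_0(1-\kappa_0)F(c)$ when $\kappa_0\ge\frac12$, and its maximum over $\xi$ is $F(c)/4$. Maximizing $\sqrt\kappa(1-\kappa)$ over $[e^{-\xi},1]$ gives

$$\lim_{c\to0}\sqrt c\,G_c(\xi)=\begin{cases}e^{-\xi}(1-e^{-\xi})&\text{if }\xi\le\ln3,\\[2pt] \frac{2}{\sqrt{27}}\,e^{-\xi/2}&\text{if }\xi\ge\ln 3.\end{cases}$$

## III. Overview

### A. Overshoot: Aiming High

**Example 1.** Suppose $c=0.01$, $\xi=0.1$, and the classifier is perfect, so that $\kappa_0\approx0.904$. By Lem. 3 below, a threshold attack of level $0.99$ has loss at least $0.009$. One of level $1.01$ has loss below $0.001$.

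Alg. 1 exploits this asymmetry by running the threshold search of DP-Sniper with an inflated target.

> **Algorithm 1** Overshoot$(N,\eta)$
>
> 1. Set $c'=c(1+\eta+\eta^2)$. If $c'\ge1$, return $S\equiv1$.
> 2. Draw $b_1,\dots,b_N\sim Q$.
> 3. Return a threshold attack $S$ with $\frac1N\sum_iS(b_i)=c'$.

### B. DP-Spotter: Balancing Both Errors

Alg. 2 first obtains an estimate $\hat\xi$ of $\xi$ from a small pilot sample. Let $\Gamma(\xi)$ denote the maximum in Eq. (3) taken over all $\kappa\in[0,1]$. With $\bar\kappa=\min(\kappa,\frac12)$, define

$$\hat\kappa(t)=\min(1,te^{-\hat\xi}),\qquad s(\kappa)=\frac{\Gamma(\hat\xi)}{\bar\kappa(1-\bar\kappa)}.$$

Here $\hat\kappa(t)$ estimates the unit cost of undershooting at threshold $t$, and $s$ is the scale of the sampling noise. Each remaining call uses input $a$ with probability

$$w=\begin{cases}0&\text{if }e^{\hat\xi}\le2,\\ \min\Big(1,\ 2(1-c)\dfrac{e^{\hat\xi}-2}{e^{\hat\xi}-1}\Big)&\text{otherwise.}\end{cases}$$

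> **Algorithm 2** DP-Spotter$(N,\alpha)$
>
> 1. Set $K=Nc(1-c)$, $\gamma=K^{-1/4}$, and $n=\lceil\gamma N\rceil$.
> 2. Let $S_0=$ Overshoot$(n,\gamma)$, and let $\hat P$ be the mean of $S_0$ over $n$ samples from $P$.
> 3. Set $\hat\tau=\max(c,(1-3\gamma)\hat P)$ and $\hat\xi=\ln(\hat\tau/c)$.
> 4. Return Calibrate$(\hat\xi,\,N-2n,\,z+\gamma)$.
>
> **function** Calibrate$(\hat\xi,N,\zeta)$
>
> 5. Draw $b_1,\dots,b_N\sim wP+(1-w)Q$.
> 6. Define $h(\kappa)=\zeta s(\kappa)/\sqrt N$ and $\displaystyle\hat y(S)=\frac1{cN}\sum_i\frac{S(b_i)}{w\Lambda(b_i)+1-w}$.
> 7. Return $S^{t,q}$ with $0<t<\infty$ and $\hat y(S^{t,q})=1+(2\hat\kappa(t)-1)\,h(\hat\kappa(t))$.

Samples with $\Lambda=\infty$ receive weight zero. We show in Lem. 6 that Line 7 has a solution.

## IV. Formal Guarantees

We first state our three results and then derive them in steps.

**Theorem 1 (Optimal Regret).** For every $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. For every $M$, every $(a,a')$, and all $c,N$ with $K=Nc(1-c)\ge C_\alpha$, DP-Spotter with a perfect classifier makes $N$ calls and returns an attack $S$ that, with probability at least $1-\alpha$, satisfies

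$$R(S)\le\big(1+C_\alpha K^{-1/4}\big)\,\frac{2z\,G_c(\xi)}{\sqrt N}.$$

**Theorem 2 (Matching Lower Bound).** Fix $c,\alpha\in(0,1)$, $\xi\in(0,\ln(1/c))$, and $0<z'<z$. For all large $N$ there is a finite family $\mathcal M_N$ of mechanisms with four outputs such that:

1. All members of $\mathcal M_N$ have the same perfect classifier.
2. Their optimal $c$-powers converge to $\xi$ uniformly as $N\to\infty$.
3. Every randomized procedure that makes $N$ adaptive calls has, on some member, regret above $2z'G_c(\xi)/\sqrt N$ with probability greater than $\alpha$.

In particular, for fixed $c$ and $\alpha$, the minimax regret over all mechanisms is $(1+o(1))\frac z2\sqrt{(1-c)/(cN)}$.

**Theorem 3 (Arbitrary Classifiers).** For every $M$, $(a,a')$, $c,\alpha\in(0,1)$, $N\ge1$, and every classifier, Overshoot with $\eta=\sqrt{2\ln(2/\alpha)/(cN)}$ satisfies, with probability at least $1-\alpha$,

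$$L(S)\le\frac{1-e^{-\xi}}{1-c}\sqrt{\frac{8\ln(2/\alpha)}{cN}}+9\sqrt{\frac\Delta c}.$$

We relate loss to level in §IV-A and obtain Thm. 3 in §IV-B. We then bound the sampling noise (§IV-C), control the level of DP-Spotter (§IV-D), and conclude Thm. 1 (§IV-E). App. A proves Thm. 2. App. B shows that the term $\sqrt{\Delta/c}$ is necessary and bounds $\Delta$ for a trained classifier.

### A. From Level to Loss

**Lemma 1 (Comparison).** Let $0\le t<\infty$. Suppose $\phi\colon\mathbb B\to[-1,1]$ is nonpositive where $\Lambda>t$ and nonnegative where $\Lambda<t$. Then

$$P(\phi)-tQ(\phi)\le(1+t)\Big(2\sqrt{2\Delta\,Q(\phi^2)}+2\Delta\Big).$$

*Proof.* Let $\mu=P+Q$. The sign condition gives $\phi\cdot(\hat p-\frac t{1+t})\le0$, so

$$P(\phi)-tQ(\phi)=(1+t)\int\phi\Big(p-\frac t{1+t}\Big)d\mu\le(1+t)\int|\phi|\,|p-\hat p|\,d\mu.$$

For $D=\sqrt{1-\hat p}-\sqrt{1-p}$, we have $p-\hat p=2\sqrt{1-p}\,D+D^2$ and $\int D^2d\mu\le2\Delta$. The claim follows from Cauchy-Schwarz and $(1-p)\,d\mu=dQ$. □

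**Lemma 2 (Cost of Overshooting).** Every threshold attack $S$ of level $y\ge1$ satisfies

$$L(S)\le(1-\kappa_0)(1-1/y)+9\sqrt{\Delta/c}.$$

If $\Delta=0$, then also $P(S)\ge\tau$.

*Proof.* Let $u=cy$, and let $t$ be the threshold of $S$. Put $\beta=\frac{u-c}{1-c}$ and $S'=(1-\beta)S^\star+\beta$. Then $Q(S')=u$ and $P(S')=\tau(1+\kappa_0(y-1))$.

If $t\le e^\xi$, apply Lem. 1 to $\phi=S'-S$ at threshold $t$. Otherwise, apply it to $\phi=-S$ at threshold $e^\xi$, and use $e^\xi u\ge P(S')$. In both cases $Q(\phi^2)\le2u$, so

$$P(S)\ge\tau\big(1+\kappa_0(y-1)\big)-2e^\xi\big(4\sqrt{u\Delta}+2\Delta\big).$$

This proves the second claim. Dividing by $\tau y=e^\xi u$ and using Eq. (2) gives

$$L(S)\le(1-\kappa_0)(1-1/y)+8\sqrt{\Delta/c}+4\Delta/c.$$

The first claim follows if $\sqrt{\Delta/c}\le\frac14$. Otherwise it holds because $L\le1$. □

**Lemma 3 (Asymmetric Loss).** Let $\Delta=0$, and let $S$ be a threshold attack with threshold $t$ and level $y$. Put $\kappa=\min(1,te^{-\xi})$.

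1. If $y\ge1$, then $L(S)\le(1-\max(\kappa,\kappa_0))(y-1)$.
2. If $y<1$, then $\kappa\ge\kappa_0$ and $\min\big(1-e^{-\xi},\kappa_0(1-y)\big)\le L(S)\le\kappa(1-y)$.

*Proof.* If $\kappa<1$, apply Lem. 1 to $S^\star-S$ at threshold $t$. If $\kappa=1$, apply it to $-S$ at threshold $e^\xi$. Either way,

$$P(S)\ge\tau\big(1+\kappa(y-1)\big). \tag{4}$$

Together with Eq. (2) and Lem. 2, this gives both upper bounds.

Now let $u=cy<c$ and $\beta=\frac{c-u}{1-u}$. The attack $(1-\beta)S+\beta$ has level $1$, so its $P$-probability is at most $\tau$. Rearranging yields $P(S)\le\tau(1-\kappa_0(1-y))$. This gives the lower bound on $L(S)=1-\max(c,P(S))/\tau$. Comparing with Eq. (4) gives $\kappa\ge\kappa_0$. □

### B. Analysis of Overshoot

**Lemma 4 (Level of Overshoot).** For any classifier and $\eta>0$, the level of Overshoot$(N,\eta)$ satisfies $0\le1-1/y\le2\eta$ with probability at least $1-2e^{-cN\eta^2/2}$.

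*Proof.* If $c'\ge1$, then $1-1/y=1-c\le\eta$. So assume $c'<1$.

Take a threshold attack of level $1$. By Eq. (9) in App. C, its empirical mean is below $c'$ except with probability $e^{-cN\eta^2/2}$. Since threshold attacks are nested, this gives $y\ge1$.

The upper bound is automatic unless $\eta<\frac12$ and $y_+=1/(1-2\eta)\le1/c$. In that case, take a threshold attack of level $y_+$. By Eq. (9), except with probability $e^{-cN\eta^2/2}$, its empirical mean exceeds

$$c(y_+-\eta\sqrt{y_+})\ge c\,\frac{1-\eta}{1-2\eta}\ge c'.$$

Nesting then gives $y\le y_+$. □

*Proof of Thm. 3.* Combine Lems. 2 and 4 with $1-\kappa_0=(1-e^{-\xi})/(1-c)$. □

### C. Choosing the Input

For the rest of §IV, the classifier is perfect. Let $\hat\tau=ce^{\hat\xi}\in[c,1]$ and $x(\kappa)=w\kappa\hat\tau+(1-w)c$. The next lemma shows that a single mixing weight serves all thresholds.

**Lemma 5 (Mixing Weight).** For all $\kappa\in(0,1)$, we have $\kappa(1-\kappa)F(x(\kappa))\le\Gamma(\hat\xi)$.

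*Proof.* Let $E=e^{\hat\xi}$. If $E\le2$, then $x\equiv c$ and $\Gamma(\hat\xi)=F(c)/4$, so the claim holds.

Let $E>2$. Twice the logarithm of the left side is

$$\big(2\ln\kappa-\ln x\big)+2\ln(1-\kappa)+\ln(1-x).$$

Since $x$ is affine and $0\le x'/x\le1/\kappa$, each of the three summands is concave. At $\kappa=1/E$ we have $x=c$, and the derivative is

$$E\Big(\frac{2(E-2)}{E-1}-\frac w{1-c}\Big).$$

By our choice of $w$, either this is zero, or it is positive and $w=1$. In the first case, the maximum is at $1/E$. In the second, it is at some $\kappa\ge1/E$, where $x=\kappa\hat\tau$. In both cases $x=\max(c,\kappa\hat\tau)$ at the maximizer, so the maximum is at most $\Gamma(\hat\xi)$. □

### D. Controlling the Level

In §IV-D and §IV-E, constants in $O(\cdot)$ depend only on $\alpha$.

**Lemma 6 (Level of Calibrate).** Let $\zeta\in[z,z+1]$ and $K=Nc(1-c)\ge1$. Calibrate$(\hat\xi,N,\zeta)$ is well defined. Except with probability $2\Phi(-\zeta)+O(K^{-1/2})$, its output $S^{t,q}$ satisfies $f_-(t)\le y(S^{t,q})\le f_+(t)$, where, for $\hat\kappa=\hat\kappa(t)$,

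$$f_-(t)=1-2(1-\hat\kappa)h(\hat\kappa),\qquad f_+(t)=1+2\hat\kappa\,h(\hat\kappa).$$

*Proof.* **Step 1: Two fixed attacks suffice.** By the definition of $s$, the function $(1-\kappa)h(\kappa)$ is nonincreasing and $\kappa h(\kappa)$ is nondecreasing. So $f_-$ and $f_+$ are continuous and nondecreasing on $(0,\infty)$. The target in Line 7 is their midpoint

$$f_0=f_-+h=f_+-h.$$

All three functions are at least $1$ for large $t$, and $f_-,f_0\to-\infty$ as $t\to0$.

Lem. 7 (App. C), applied to $\hat y$ and $f_0$, shows that Line 7 has a solution. Applied to $Q/c$, it gives non-random threshold attacks $S_\pm$ with thresholds $t_\pm\in(0,\infty)$ and $y(S_\pm)=f_\pm(t_\pm)$. The only exception is that $S_+$ may not exist. Then the claimed upper bound holds for every possible output, and we ignore $S_+$.

Suppose that

$$\hat y(S_-)<y(S_-)+h(\hat\kappa(t_-)),\qquad \hat y(S_+)>y(S_+)-h(\hat\kappa(t_+)). \tag{5}$$

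Along the order of threshold attacks, $\hat y-f_0$ is nondecreasing. It is negative at $S_-$, zero at the output, and positive at $S_+$. So the output lies between $S_-$ and $S_+$. The functions $y-f_\pm$ are also nondecreasing, and they vanish at $S_\pm$. The claimed bounds follow.

It remains to show that each inequality in Eq. (5) fails with probability at most $\Phi(-\zeta)+O(K^{-1/2})$.

**Step 2: Moments.** Fix $S\in\{S_-,S_+\}$ with threshold $t$ and level $y$. Evaluate $\bar\kappa$, $s$, and $h$ at $\hat\kappa(t)$. Then $\hat y(S)$ is the mean of $N$ independent copies of

$$W=\frac{S(b)}{c\,(w\Lambda(b)+1-w)}.$$

On $\{\Lambda<\infty\}$, which has full $Q$-measure, the sampling distribution has density $w\Lambda+1-w$ with respect to $Q$. This density is positive where $S>0$. Hence $\mathbb EW=y$.

Moreover, $S$ vanishes unless $\Lambda\ge t\ge\bar\kappa e^{\hat\xi}$. Therefore Lem. 5 gives

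$$0\le W\le W_{\max}:=1/x(\bar\kappa)=1+F(x(\bar\kappa))^2\le1+s^2.$$

Put $x_0=x(\frac12)$. Either $x_0=c$ or $c\le x_0\le\frac12$, so $x_0(1-x_0)\ge c(1-c)$. Since $x$ is affine and $x(0)\ge0$, we have $x(\bar\kappa)\ge2\bar\kappa x_0$. By Lem. 5, $s\ge\Gamma(\hat\xi)/\bar\kappa\ge F(x_0)/(4\bar\kappa)$. Consequently,

$$\frac1{s\sqrt N}\le\frac{W_{\max}}{s\sqrt N}\le\frac2{\sqrt{Nx_0(1-x_0)}}\le\frac2{\sqrt K}. \tag{6}$$

The variance $v$ of $W$ is at most $y(1+s^2-y)$. We bound it separately for the two attacks.

- For $S_-$, we have $1-2h\le y\le1$. So $v\le s^2+2h\le s^2(1+4\zeta/\sqrt K)$ by Eq. (6).
- For $S_+$, we have $1\le y\le1+2h(1)\le1+2\zeta/\sqrt K$, because $s(1)=4\Gamma(\hat\xi)\le F(c)$. So $v\le ys^2\le s^2(1+2\zeta/\sqrt K)$.

**Step 3: Tails.** If $v\le\Phi(-\zeta)\zeta^2s^2$, Chebyshev's inequality bounds the probability of a deviation of at least $h$ by $\Phi(-\zeta)$. Otherwise $s/\sqrt v=O(1)$. The Berry-Esseen theorem (App. C) and Eq. (6) then bound the one-sided probability by

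$$\Phi\Big(-\frac{\zeta s}{\sqrt v}\Big)+\frac{3W_{\max}}{\sqrt{vN}}\le\Phi(-\zeta)+O(K^{-1/2}).\qquad\square$$

### E. Optimal Attack

*Proof of Thm. 1.* We take $K$ sufficiently large in terms of $\alpha$.

**Pilot.** We have $cn\gamma^2\ge K^{1/4}$. By Lems. 2 and 4 and Eqs. (2) and (9), except with probability $4e^{-K^{1/4}/3}$,

$$\tau\le P(S_0)\le\frac{\tau}{1-2\gamma}\qquad\text{and}\qquad|\hat P-P(S_0)|\le\gamma P(S_0).$$

Then $(1-4\gamma)\tau\le\hat\tau\le\tau$, so $\theta:=e^{\xi-\hat\xi}$ lies in $[1,1+O(\gamma)]$. We condition on such a pilot.

**Failure Probability.** Calibrate uses $N'=N(1-O(\gamma))$ fresh samples and $\zeta=z+\gamma$. By Lem. 6, the total failure probability is at most

$$2\Phi(-z-\gamma)+O(\gamma^2)+4e^{-1/(3\gamma)}.$$

This is at most $\alpha$ for large $K$, because $\Phi(-z)-\Phi(-z-\gamma)\ge\gamma\,\Phi'(z+1)$.

**Loss.** Assume that the conclusion of Lem. 6 holds for the output $S^{t,q}$. Let $\kappa=\min(1,te^{-\xi})$ and $\kappa'=\max(\kappa,\kappa_0)$. Then $\kappa\le\hat\kappa\le\theta\kappa'$.

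If $y<1$, Lem. 3 gives $\kappa=\kappa'$ and

$$L\le2\kappa(1-\hat\kappa)h(\hat\kappa)\le2\kappa'(1-\kappa')h(\kappa').$$

If $y\ge1$, we use that $\kappa h(\kappa)$ is nondecreasing and $h$ is nonincreasing, so $\hat\kappa h(\hat\kappa)\le\theta\kappa'h(\kappa')$. Lem. 3 then gives

$$L\le2(1-\kappa')\hat\kappa h(\hat\kappa)\le2\theta\kappa'(1-\kappa')h(\kappa').$$

We claim that $\kappa'(1-\kappa')s(\kappa')\le\theta G_c(\xi)$.

*Case I: $\kappa_0\ge\frac12$.* Here $e^{\hat\xi}\le e^\xi\le2$, so $s(\kappa')=F(c)$. The left side is thus at most $\kappa_0(1-\kappa_0)F(c)=G_c(\xi)$.

*Case II: $\kappa_0<\frac12$.* The left side is at most $\Gamma(\hat\xi)$. Replacing $(\kappa,\hat\tau)$ by $(\kappa/\theta,\tau)$ in the objective of Eq. (3) preserves the argument of $F$, which shows $\Gamma(\hat\xi)\le\theta\Gamma(\xi)$. On $[0,\kappa_0]$, that objective equals $\kappa(1-\kappa)F(c)$ and is increasing. Hence $\Gamma(\xi)=G_c(\xi)$, proving the claim.

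Altogether,

$$L\le\frac{2\theta^2(z+\gamma)G_c(\xi)}{\sqrt{N'}}=(1+O(\gamma))\frac{2zG_c(\xi)}{\sqrt N}.$$

Since $G_c\le F(c)/4$, we have $L=O(K^{-1/2})$. The theorem follows from $R\le L/(1-L)$. □

## V. Comparison to DP-Sniper

**The Algorithm Must Change.** Fix $\alpha<\frac12$ and a mechanism with $\xi>0$ whose true odds have no atoms under $Q$. The false positive rate of DP-Sniper is then the $(\lfloor cN\rfloor+1)$-th smallest of $N$ uniform variables. So $\sqrt N(1-y)$ is asymptotically centered normal with standard deviation $F(c)$. By Lem. 3, the $(1-\alpha)$-quantile of its regret is at least

$$(1-o(1))\,\Phi^{-1}(1-\alpha)\,\kappa_0F(c)/\sqrt N.$$

For small $\xi$, this exceeds the bound of Thm. 1 by a factor of order $1/\xi$.

**The Earlier Lower Bound.** Our results do not contradict [1, Thm. 3]. That theorem supposes an additive uncertainty $\rho$ in all probabilities, and its two mechanisms have different perfect classifiers. It is therefore not a sample lower bound for the setting of Eq. (1).

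**Sample Sizes.** Tab. I evaluates the bounds at the parameters used in [1]. Its last two rows omit the lower-order term of Thm. 1. We report no experiments.

**TABLE I.** Calibration samples for regret $0.005$, with $c=0.01$, $\alpha=0.05$, and a perfect classifier.

| Result | Mechanisms | $N$ | Status |
|---|---|---|---|
| [1, Thm. 2] | all | $7.5\cdot10^8$ | finite-sample bound |
| [1, Guideline 1] | all | $1.07\cdot10^7$ | heuristic |
| Thm. 3 | $\xi\le0.1$ | $1.1\cdot10^6$ | finite-sample bound |
| Thms. 1 and 2 | all | $3.8\cdot10^6$ | exact leading term |
| Thms. 1 and 2 | $\xi\le0.1$ | $4.6\cdot10^5$ | exact leading term |

## VI. Related Work

### A. Goal: Auditing Differential Privacy

The closest work is DP-Sniper [1], from which we take $c$-power and randomized threshold attacks. Lu et al. [3] reuse its guarantee and search over $c$, and Lokna et al. [4] extend the approach to $(\epsilon,\delta)$-DP.

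Other works estimate or test trade-off curves [5]–[7], correct for selecting thresholds on the evaluation data [8], or give near-optimal rates for auditing Rényi DP [9]. They study estimates and certificates of privacy parameters, whereas we study the regret of the attack.

### B. Technique: Calibrating Classifiers

Neyman-Pearson classification shifts an empirical quantile to keep the false positive rate *below* a target [10]. Overshoot uses the same device in the opposite direction. Distribution-free rates for learning within a VC class appear in [11].

Importance sampling for quantiles goes back at least to Glynn [12], and defensive mixtures to Hesterberg [13]. Lem. 1 localizes the classical plug-in argument [14], and related square-root regret bounds are known for ranking [15]. The last step of App. A is a direct form of a standard local minimax argument [16]. Our contributions are the threshold-dependent target, the optimal mixing weight, the reduction from arbitrary attacks to interval estimation, and the resulting constant $G_c$.

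## VII. Conclusion

We determined the asymptotic minimax regret of turning a perfect classifier into an attack, and we gave an algorithm that attains it without knowing $\xi$. A simpler variant tolerates classification error at the optimal order.

Our lower bound uses mechanisms with unbounded likelihood ratio. The best constant under a promise of pure DP remains open.

## Appendix

### A. Lower Bound

We prove Thm. 2 by turning any good attack into a short confidence interval for the bias of a coin. Constants in this section may depend on $c,\alpha,\xi,z'$.

**Construction.** Let $\kappa$ attain the maximum in Eq. (3). Since $0<\kappa_0<1$, we have $0<\kappa<1$. Set

$$t=\kappa e^\xi,\quad g=\max(1,t),\quad x=gc,\quad\nu=\frac{1-\tau}{(1-x)t},\quad d=N^{-1/4}.$$

Then $x=\max(c,\kappa\tau)\le\tau<1$, so $0<t\nu\le1$. We also have $\nu\le1$. For $t\ge1$ this is immediate. For $t<1$, it follows from $x=c$ and $t\ge\kappa_0e^\xi=\frac{1-\tau}{1-c}$.

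On each call, mechanism $M_m$ flips a fresh coin with heads probability $gm$ and answers according to Tab. II. We take $N$ large enough that $2d<t$.

**TABLE II.** Output distributions of $M_m$.

| Coin, input | $b_1$ | $b_2$ | $b_3$ | $b_4$ |
|---|---|---|---|---|
| heads, $a$ | $1-t/g$ | $t/g$ | $0$ | $0$ |
| heads, $a'$ | $0$ | $1/g$ | $0$ | $1-1/g$ |
| tails, $a$ | $1-(t-2d)\nu$ | $0$ | $(t-2d)\nu$ | $0$ |
| tails, $a'$ | $0$ | $0$ | $\nu$ | $1-\nu$ |

Write $P_m,Q_m$ for the output laws, so that $Q_m(b_2)=m$. The classifier with odds $(\infty,t,t-2d,0)$ is perfect for every $m$.

Choose $z''\in(z',z)$ and an integer $k$ with $\frac k{k+1}\cdot2\Phi(-z'')>\alpha$. The family $\mathcal M_N$ consists of $M_{m_0},\dots,M_{m_k}$, where

$$gm_j=x+2jz''\sqrt{x(1-x)/N}.$$

All estimates below are uniform over these values $m=c+O(N^{-1/2})$.

Put $\bar t=t-d$. An optimal attack takes $b_1$ and then fills $Q_m$-mass $c$ from $b_2$ and, if needed, $b_3$. Its $P_m$-probability is

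$$\tau_m=P_m(b_1)+\bar tc+dm-d|m-c|\ \longrightarrow\ 1-t(1-x)\nu=\tau.$$

This proves the first two claims of Thm. 2.

**From Attacks to Intervals.** Let $S$ be any attack, and put $\psi=S-\mathbf 1_{\{b_1,b_2\}}$. Summing over the four outputs and using $\bar t\ge d$ gives

$$P_m(S)-\bar t\,Q_m(S)\le P_m(b_1)+dm-d\,Q_m(|\psi|).$$

With $y=Q_m(S)/c$, this reads

$$P_m(S)\le\tau_m+\bar tc\,(y-1)+d|m-c|-d\,Q_m(|\psi|). \tag{7}$$

Call $S$ *successful* for $m$ if its regret on $M_m$ is at most $r=2z'G_c(\xi)/\sqrt N$. For large $N$, a successful attack has positive $c$-power. Thus $P_m(S)>c$ and $P_m(S)\ge(1-r)\tau_m\max(1,y)$. Writing $\kappa_N=\bar tc/\tau_m\to\kappa$, Eq. (7) yields

$$\kappa_N(1-y)_++(1-r-\kappa_N)(y-1)_++\frac d{\tau_m}Q_m(|\psi|)\le r+O(N^{-3/4}).$$

For large $N$, all three terms on the left are nonnegative. Hence

$$Q_m(|\psi|)=O(N^{-1/4}),\qquad-\frac r\kappa-o(N^{-1/2})\le y-1\le\frac r{1-\kappa}+o(N^{-1/2}). \tag{8}$$

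Let $Q_c$ denote $Q_m$ at $m=c$. The two laws mix the same two distributions, with weights bounded away from zero. So $|Q_m(b)-Q_c(b)|\le O(N^{-1/2})\,Q_m(b)$ for each output $b$. By Eq. (8), $|Q_m(\psi)-Q_c(\psi)|=O(N^{-3/4})$.

Define $\hat m(S)=c-Q_c(\psi)$, which does not depend on $m$. Since $Q_m(S)=m+Q_m(\psi)$, we get

$$m-\hat m(S)=c(y-1)+O(N^{-3/4}).$$

By Eq. (8), every attack $S$ therefore determines a closed interval $J(S)$ that contains each $m_j$ for which $S$ is successful. Its length is

$$\frac{cr}{\kappa(1-\kappa)}+o(N^{-1/2})=\frac{2z'+o(1)}g\sqrt{\frac{x(1-x)}N}.$$

For large $N$, this is smaller than the spacing of the $m_j$.

**No Such Interval Is Reliable.** Fix a procedure with output $S$, and let $\Pr_j$ denote probability under $M_{m_j}$. Whichever inputs the procedure chooses, its run can be simulated from $N$ coin flips and randomness that does not depend on $j$. The total variation distance between its output laws under $j$ and $j+1$ is thus at most that between $\mathrm{Bin}(N,gm_j)$ and $\mathrm{Bin}(N,gm_{j+1})$. These binomials have a monotone likelihood ratio, so their distance is attained by a half-line. By the central limit theorem, it tends to $1-2\Phi(-z'')$.

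Let $A_j$ be the event that the left endpoint of $J(S)$ is at most $m_j$. Then

$$\Pr\nolimits_j[\neg A_j]+\Pr\nolimits_{j+1}[A_j]\ge2\Phi(-z'')-o(1),\qquad 0\le j<k.$$

The events $\neg A_j$ and $A_{j-1}$ are disjoint, and each implies $m_j\notin J(S)$. Summing over $j$ gives

$$\sum_{j=0}^k\Pr\nolimits_j[R(S)>r]\ge k\big(2\Phi(-z'')-o(1)\big)>(k+1)\alpha$$

for all large $N$, uniformly over procedures. Some summand therefore exceeds $\alpha$. □

### B. Classification Error

**Tightness.** Let $c\le\frac12$ and $0<\delta\le1$. Consider

$$Q=(c,\ c,\ 1-2c),\qquad P=(c(1+\delta),\ c(1-\delta),\ 1-2c),\qquad\hat p\equiv\tfrac12.$$

Bounding the squared Hellinger distance by the $\chi^2$ divergence gives $\Delta\le2c\delta^2/(4-\delta^2)\le c\delta^2$. Here $\xi=\ln(1+\delta)$. Any attack that depends on the output only through $\hat p$ is constant and has $c$-power zero. Its loss is $\frac\delta{1+\delta}\ge\frac12\sqrt{\Delta/c}$, however many samples are used.

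**Training.** Suppose $\hat p$ minimizes the empirical cross-entropy over a finite family $\mathcal F$ containing $p$, using $N_{\rm train}$ samples from each input. We follow the standard analysis of maximum likelihood (see [17]).

For a candidate $f\in\mathcal F$ with error $\Delta_f$, the integrals $\int\sqrt{pf}\,d(P+Q)$ and $\int\sqrt{(1-p)(1-f)}\,d(P+Q)$ sum to $2-\Delta_f$. Their product is therefore at most $e^{-\Delta_f}$. By Markov's inequality for the square root of the likelihood ratio, $f$ fits the data at least as well as $p$ with probability at most $e^{-N_{\rm train}\Delta_f}$.

A union bound and Thm. 3 now give an end-to-end guarantee. With probability at least $1-2\alpha$,

$$L(S)\le\frac{1-e^{-\xi}}{1-c}\sqrt{\frac{8\ln(2/\alpha)}{cN}}+9\sqrt{\frac{\ln(|\mathcal F|/\alpha)}{cN_{\rm train}}}.$$

### C. Helper Results

**Concentration.** Let $\bar X$ be the mean of $N$ i.i.d. variables in $[0,1]$ with expectation $\mu>0$. For $\delta>0$, the Bernstein and Chernoff bounds [18] give

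$$\Pr[\bar X\ge\mu+\delta]\le e^{-\frac{N\delta^2}{2(\mu+\delta/3)}},\qquad\Pr[\bar X\le\mu-\delta]\le e^{-\frac{N\delta^2}{2\mu}}. \tag{9}$$

**Berry-Esseen Theorem** [19, §XVI.5]. Consider $N$ i.i.d. copies of a variable $W$ with variance $v>0$. The distribution function of their standardized sum differs from $\Phi$ by at most $3\,\mathbb E|W-\mathbb EW|^3/(v^{3/2}\sqrt N)$. If $0\le W\le W_{\max}$, this is at most $3W_{\max}/\sqrt{vN}$.

**Lemma 7 (Crossing).** Let $\mu$ be a finite measure with $\mu(\Lambda=\infty)=0$. Let $f\colon(0,\infty)\to\mathbb R$ be continuous, nondecreasing, and eventually positive. Then either $\mu(S^{t,q})=f(t)$ for some $t\in(0,\infty)$ and $q\in[0,1]$, or $\mu(S^{t,q})\le f(t)$ for all such $t,q$. If $f$ takes a negative value, the first alternative holds.

*Proof.* Let $t^*=\inf\{t>0:\mu(\Lambda>t)\le f(t)\}$, which is finite. If $t^*>0$, limits from the right and from the left give

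$$\mu(\Lambda>t^*)\le f(t^*)\le\mu(\Lambda\ge t^*),$$

so some $q$ gives equality. If $t^*=0$, then for all $t>0$ and all $q$,

$$0\le\mu(S^{t,q})\le\mu(\Lambda>t/2)\le f(t/2)\le f(t).\qquad\square$$
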